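# Where One-third Time Scaling Ends in Learning Peaked Distributions over Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax layer trained by gradient flow on a peaked teacher has a loss that decays as $t^{-1/3}$. This law was derived for a single choice among a fixed number of classes. We ask whether it holds per token when the classes are strings of $N$ interacting tokens, and we find a threshold. Let tokens at distance $r$ interact with strength proportional to $r^{-\gamma}$. For $\gamma>1$, the loss per token is of order $t^{-1/3}$, uniformly in $N$. For every $\gamma<1$ the law fails and learning is faster. Up to logarithms, the loss is at most $t^{-1/(1+2\gamma)}$ for $1/2<\gamma<1$ and at most $t^{-1/2}$ for $\gamma\le 1/2$, until a time polynomial in $N$. The cause is that near-ties between strings repel each other. We prove this by a counting argument that covers all multi-token rearrangements. For the Sherrington–Kirkpatrick teacher, the exponent is exactly $1/2$.

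## 1. Introduction

Liu, Liu, Pehlevan and Gore [1] traced a power law in training time to softmax and cross-entropy. A student at inverse temperature $\beta$ pays only on inputs whose two best classes are nearly tied. If the gap between those classes has positive density at zero, the loss is about $c_2/\beta$, and gradient flow turns this into $t^{-1/3}$. They note that $c_2=0$ would give other universality classes, but see no reason for $c_2$ to vanish.

A language model, however, assigns probabilities to strings, and its loss is reported per token. A long string has many places where a near-tie can occur, and those places are coupled. This suggests the following question.

> **Q: Does the one-third law hold per token?**
> If the classes are strings of interacting tokens, do the near-ties at different positions simply add up? If not, where does the $1/3$ class end?

We keep the Gaussian inputs, linear teacher, softmax student and gradient flow of [1]. We change the set of classes and the teacher matrix (Section 2). Section 3 locates the threshold, and Section 4 treats a teacher for which the new exponent can be determined exactly. Sections 5 and 6 discuss earlier work and limitations. All proofs are in Appendix A.

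> **Contributions**
> - Summable interactions give the $1/3$ law per token, with matching bounds and no alignment ansatz.
> - Long-range interactions suppress near-ties and give a strictly faster power law. The threshold is $\gamma=1$.
> - A teacher with no power law in its weights or inputs has exponent exactly $1/2$.

## 2. Toy Model

Fix a vocabulary size $K\ge2$. Represent the tokens by unit vectors $v_1,\dots,v_K\in\mathbb R^{K-1}$ forming a regular simplex, so $v_c\cdot v_{c'}=-1/(K-1)$ for $c\ne c'$. The classes are the $n=K^N$ strings $\sigma\in[K]^N$.

The input $x$ consists of a vector $x_i\in\mathbb R^{K-1}$ for each position and a $(K-1)\times(K-1)$ matrix $x_{ij}=x_{ji}^\top$ for each pair $i<j$. All entries are independent standard normals. The teacher matrix $\hat W$ is defined by its logits,

$$
H(\sigma)=(\hat Wx)_\sigma=\sum_i a_i\,v_{\sigma_i}\!\cdot x_i+\sum_{i<j}a_{ij}\,v_{\sigma_i}^\top x_{ij}\,v_{\sigma_j},
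\tag{1}
$$

where $a_i$ and $a_{ij}=a_{ji}$ are fixed numbers. Our main example is the **chain teacher** with decay exponent $\gamma\ge0$:

$$
a_i=1,\qquad a_{ij}=Z^{-1/2}|i-j|^{-\gamma},\qquad Z=\sum_{r=1}^N r^{-2\gamma}.
$$

The label $\sigma^*(x)$ maximizes $H$, with ties broken uniformly. This is the limit $\beta^*=\infty$ of [1], in which their intermediate regime lasts forever.

The student is an unconstrained matrix $W$ with output $q(\cdot\mid x)=\mathrm{Softmax}(Wx)$. Its loss per token and its training dynamics are

$$
L(W)=\frac1N\,\mathbb E\big[-\ln q(\sigma^*\mid x)\big],\qquad \frac{dW}{d\tau}=-\nabla (NL),\qquad W(0)=0 .
$$

By the chain rule, $L$ is also the average next-token cross-entropy of the student's conditional distributions. We use the time $t=\tau/n$, since the same factor $1/n$ appears in the dynamics of [1]. We write $L(t)$ for the loss at time $t$, and $\|W\|^2=\|W\|_F^2/(nN)$. The chain teacher has $\|\hat W\|^2\le2$.

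> **Key concepts**
> - The aligned loss is $\ell(\beta)=L(\beta\hat W)$.
> - The entropy per token is $s(\beta)=\frac1N\mathbb E\,S(\mathrm{Softmax}(\beta H))$, where $S$ is Shannon entropy.
> - For $\beta\ge0$ we have $\ell(\beta)\le s(\beta)$, because the label is the most likely string.

Constants $c,C>0$ may depend on $K$, on $\gamma$, and on the bound $A$ below. They never depend on $N$, $t$ or $\beta$.

## 3. Toy Model Analysis

We do not assume that the student is aligned with the teacher. Convexity alone gives, for every $\beta\ge0$,

$$
L(t)\le s(\beta)+\frac{\beta^2\|\hat W\|^2}{2t}.
\tag{2}
$$

When all $a_i=1$, the entropy is at most $C/\beta$, so the loss is at most $Ct^{-1/3}$. The question is whether this bound is attained.

It is attained if changing one token has a fixed positive chance of leaving the best choice of all other tokens intact. Summability guarantees this.

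> **Result 1: $1/3$ time scaling for summable interactions.**
> Suppose $a_i=1$ and $\sum_{j\ne i}|a_{ij}|\le A$ for all $i$. Then for all $N$ and all $t\ge1$,
> $$c\,t^{-1/3}\le L(t)\le C\,t^{-1/3}.$$
> In particular, this holds for the chain teacher with $\gamma>1$.

A classical heuristic [7, 10] suggests what happens otherwise. Suppose that tokens which can be changed at a cost below $1/\beta$ are a distance $R$ apart. They interact with strength $R^{-\gamma}$. If this is much larger than $1/\beta$, changing a suitable pair should improve on the label, which is impossible. So $R\gtrsim\beta^{1/\gamma}$. For $\gamma<1$, near-ties are then much rarer than $1/\beta$ per token.

This is not a proof. The interaction may have the harmless sign, and a near-tie may involve a rearrangement of arbitrarily many tokens.

We handle both problems by counting. If a block of tokens has large entropy, then there are $2k$ positions, with two tokens at each, such that all $2^{2k}$ combinations are fairly likely. Whatever the rest of the string does, this forces $k^2$ independent Gaussian couplings to be close to prescribed values. The probability of that is exponentially small in $k^2$, while the number of ways to choose the positions and tokens is only exponential in $k\ln(KR)$.

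> **Result 2: Interactions suppress near-ties.**
> Let $B$ be a set of positions with $|a_{ij}|\ge a>0$ for all distinct $i,j\in B$. Let $q_B$ be the marginal on $B$ of $\mathrm{Softmax}(\beta H)$. If $1\le R\le|B|\min(1,\beta^2a^2)$, then
> $$\frac{\mathbb E\,S(q_B)}{|B|}\le C_0\,\frac{\ln^3(eRK^2)}{R},$$
> where $C_0$ is an absolute constant.

Nothing is assumed about the other coefficients, and the vocabulary enters only through a logarithm. For the chain with $1/2<\gamma<1$, splitting the string into blocks gives

$$
\ell(\beta)\le s(\beta)\le C\beta^{-1/\gamma}\ln^3\beta\qquad(2\le\beta\le N^\gamma).
\tag{3}
$$

Thus the term $c_2/\beta$ of [1] is absent from the loss per token of a long string. Combining Result 2 with (2) gives the learning curve.

> **Result 3: Faster time scaling for long-range interactions.**
> For the chain teacher, put
> $$\alpha=\frac1{1+2\gamma}\quad\text{if }\tfrac12<\gamma<1,\qquad\qquad \alpha=\frac12\quad\text{if }0\le\gamma<\tfrac12 .$$
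> Then
> $$L(t)\le C\,t^{-\alpha}\ln^3t\qquad\text{for }2\le t\le N^{1/\alpha}.$$
> At $\gamma=1/2$, the same statement holds for $L(Zt)$ with $\alpha=1/2$, where $Z\le1+\ln N$.

Since $\alpha>1/3$, Results 1 and 3 place the boundary of the $1/3$ class at $\gamma=1$.

This does not conflict with [1]. At fixed $N$ the interactions are summable, so Result 1 shows that the $1/3$ law eventually returns, with constants depending on $N$. But at the end of the window in Result 3, the loss of the *entire string* is already $O(\ln^3N)$, down from $N\ln K$.

## 4. A Solvable Test

Result 3 is an upper bound, so we test it on a teacher whose thermodynamics is known. Take $K=2$, so that tokens are signs, with $a_i=0$ and $a_{ij}=N^{-1/2}$. Then $H$ is the Sherrington–Kirkpatrick (SK) Hamiltonian. Result 2 applies with a single block and again gives $t^{-1/2}$ up to logarithms. Recent theorems of Lopatto [12] and Chen [13] let us remove the logarithms and prove a matching lower bound.

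> **Result 4: $1/2$ time scaling for the SK teacher.**
> The aligned student ansatz is exact: $W(t)=\beta_N(t)\hat W$. For every $t\ge2$,
> $$c\,t^{-1/2}\le\liminf_{N\to\infty}L(t)\le\limsup_{N\to\infty}L(t)\le C\,t^{-1/2}.$$

A second universality class therefore exists inside the Gaussian teacher–student model, and it requires no power law in the data.

## 5. Related Works

The $1/3$ law is due to [1]. It was developed for online learning by Kühn, Thelge and Rosenow [2] and for adaptive optimizers by Lee et al. [3]. Both use hard labels and a fixed number of classes. Other softmax scaling laws are derived from the statistics of the classes or from power-law spectra [4, 5]. Here the inputs are isotropic and all labels are equally likely. The exponent changes because the teacher's maximization depletes its own near-ties. Inequality (2) is the standard comparison bound for convex gradient methods, as used for logistic regression in [6].

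Physicists call this depletion a pseudogap. It was predicted for Coulomb systems by Efros and Shklovskii [7], and for the SK model by Thouless, Anderson and Palmer [8] and Palmer and Pond [9]. Müller and Wyart [10] review the stability heuristic behind the exponent in (3). The binary chain Hamiltonian goes back to Kotliar, Anderson and Stein [11].

The closest rigorous results that we know are [12, 13]. They concern the SK model at $N=\infty$ and rely on the Parisi formula. The thermodynamic part of Result 4 is a short consequence of them. Result 2 holds at finite $N$, for any vocabulary, and outside mean field. We know of no earlier proof of a bound such as (3).

The tools in its proof are classical. Lemma 4 is a multiclass form of the Sauer–Shelah–Pajor lemma [14]. Conditioning on all but a few random coefficients is the idea behind Wegner and Minami estimates [15] and winner-gap bounds [16]. The Gaussian perturbation in Lemma 3 is the one used to study disorder chaos [17].

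## 6. Discussion

Softmax and peaked targets do not by themselves fix the time exponent per token. They give $1/3$ when interactions are summable. Slowly decaying interactions make near-ties scarce, and the loss then falls faster.

Our results have limits. For chain teachers with $\gamma<1$ we prove only upper bounds. These locate the threshold, and we conjecture that their exponents are sharp, but we prove sharpness only for the SK teacher. At $\gamma=1$ we know only that $L(t)\le Ct^{-1/3}$. We study population gradient flow with one softmax over whole strings. We have run no experiments and make no claim about which side of the threshold natural language is on.

## Appendix A. Theoretical Analysis

### A.1 Gradient Flow

The loss is convex with Lipschitz gradient. For any fixed matrix $U$,

$$
\frac{d}{dt}\,\frac12\|W-U\|^2=-\langle\nabla L(W),W-U\rangle_F\le L(U)-L(W).
$$

Integrate, use that $L(t)$ is nonincreasing, and take $U=\beta\hat W$. This gives

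$$
L(t)\le\ell(\beta)+\frac{\beta^2\|\hat W\|^2}{2t},\qquad
\|W(t)\|\le2\beta\|\hat W\|+\sqrt{2t\,\ell(\beta)}.
\tag{4}
$$

Inequality (2) follows.

The upper bounds in Results 1 and 3 also hold for a teacher of finite inverse temperature $\beta^*$ with the KL loss. For $\beta\le\beta^*$, the KL loss of $\beta\hat W$ is $\ell(\beta)-\ell(\beta^*)-(\beta-\beta^*)\ell'(\beta^*)$. This is at most $\ell(\beta)$, since $\ell\ge0$ and $\ell'\le0$. For $\beta>\beta^*$, take $U=\beta^*\hat W$, which has zero loss.

**Lemma 1.** *If all $a_i=1$, then $s(\beta)\le2K^2/\beta$.*

*Proof.* The marginal of token $i$ is $\mathrm{Softmax}(y)$ with $y_c=\beta v_c\cdot x_i+g(c)$, where $g$ does not depend on $x_i$. Comparing each $y_c$ with the largest one shows that its entropy is at most

$$
\sum_{c<c'}(1+|y_c-y_{c'}|)\,e^{-|y_c-y_{c'}|}.
$$

Given $g$, each difference is Gaussian with variance at least $2\beta^2$, so its density is at most $1/\beta$. The function $(1+|z|)e^{-|z|}$ has integral $4$. Subadditivity of entropy finishes the proof. ∎

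### A.2 Summable Interactions

Assume the hypotheses of Result 1. Fix a position $i$, and write a string as $(c,\rho)$, where $c$ is token $i$ and $\rho$ is the rest. Let $\mathcal E_i$ be the event that a single $\rho$ is the unique maximizer of $H(c,\cdot)$ for every $c$. This event does not depend on $x_i$. On it, the label is

$$
\sigma^*_{-i}=\rho,\qquad \sigma_i^*=\arg\max_c\,v_c\cdot(x_i+\zeta),\qquad \zeta=\sum_{j\ne i}a_{ij}x_{ij}v_{\rho_j}.
\tag{5}
$$

**Lemma 2.** $\mathbb P(\mathcal E_i\text{ and }|\zeta|\le2AK)\ge c$.

*Proof.* Put $w_j=2|a_{ij}|\,\|x_{ij}\|_F$ and $w=\sum_{j\neq i}w_j$. Then $|\zeta|\le w/2$. Markov's inequality gives $\mathbb P(w\le4AK)\ge1/2$.

Condition on all matrix inputs, and let $\xi=(x_j)_{j\ne i}$. Let $H^-$ be the sum of the terms of (1) that do not involve $i$. Let $D_\rho$ be the set of $\xi$ for which $\rho$ is the unique maximizer of $H^-$. These sets partition the space up to a null set.

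Put $\theta_\rho=(w_jv_{\rho_j})_{j\ne i}$, and suppose $\xi\in D_\rho+\theta_\rho$. Changing token $j$ away from $\rho_j$ loses at least $w_j$ in the term contributed by $\theta_\rho$. It gains at most $w_j$ in the interaction with $i$, whatever $c$ is. Hence $\rho$ uniquely maximizes $H(c,\cdot)$ for every $c$.

The sets $D_\rho+\theta_\rho$ are therefore disjoint and contained in $\mathcal E_i$. A Gaussian change of variables and Jensen's inequality bound the conditional probability of $\mathcal E_i$ from below by

$$
\sum_\rho\mathbb E\Big[\mathbf 1_{D_\rho}(\xi)\,e^{-\theta_\rho\cdot\xi-|\theta_\rho|^2/2}\Big]
\ge\mathbb E\,e^{-\sum_jw_j|x_j|-w^2/2}\ge e^{-w\sqrt K-w^2/2}.
$$

On $\{w\le4AK\}$ this is at least a positive constant. ∎

**Lemma 3.** *Every matrix $W$ satisfies $L(W)\ge c/(1+\|W\|)$.*

*Proof.* For $0<\epsilon\le1/2$, let $x'=\sqrt{1-\epsilon^2}\,x+\epsilon z$, where $z$ is an independent copy of $x$. Let $\sigma'=\sigma^*(x')$. We bound the conditional entropy $S(\sigma'\mid x)$ from both sides.

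*Upper bound.* Let $M=\mathbb E\,(Wx)_{\sigma^*(x)}$. Since $\mathbb E[x\mid x']=\sqrt{1-\epsilon^2}\,x'$, we have $\mathbb E\,(Wx)_{\sigma'}=\sqrt{1-\epsilon^2}\,M$. Entropy is at most cross-entropy, so

$$
S(\sigma'\mid x)\le\mathbb E[-\ln q(\sigma'\mid x)]\le NL(W)+\epsilon^2|M|.
$$

Relabelling the vocabulary at one position is an orthogonal transformation of the input. Hence each label has probability $1/n$.

For a unit vector $e$ and $\lambda>0$, Jensen's inequality gives $\exp(\lambda\,\mathbb E[e\cdot x\mid\sigma^*=\sigma])\le ne^{\lambda^2/2}$. Optimizing over $\lambda$ and $e$ gives $|\mathbb E[x\mid\sigma^*=\sigma]|\le\sqrt{2\ln n}$. By Cauchy–Schwarz over the rows $W_\sigma$,

$$
|M|\le\frac{\sqrt{2\ln n}}{n}\sum_\sigma|W_\sigma|\le N\|W\|\sqrt{2\ln K}.
$$

*Lower bound.* Let $\mathcal G_i$ be generated by all components of $x'$ except $x'_i$. The chain rule and further conditioning give

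$$
S(\sigma'\mid x)\ge\sum_iS(\sigma'_i\mid\sigma'_{-i},x,\mathcal G_i).
$$

Apply Lemma 2 to $x'$. Its event belongs to $\mathcal G_i$, and on that event $\sigma'_{-i}$ is determined by $\mathcal G_i$. Given $x$ and $\mathcal G_i$, the vector $x'_i+\zeta$ in (5) is Gaussian with covariance $\epsilon^2I$ and mean $m=\sqrt{1-\epsilon^2}\,x_i+\zeta$.

Let $\mathcal C_c\subset\mathbb R^{K-1}$ be the closed convex cone on which token $c$ wins. Let $\Pi$ be the part of the common facet $\mathcal C_1\cap\mathcal C_2$ that lies in the unit ball. The $\epsilon$-neighborhood of $\Pi$ has volume at least $c\epsilon$. Since $x_i$ is independent of $\mathcal G_i$ and $|\zeta|\le2AK$, the mean $m$ falls in this neighborhood with conditional probability at least $c\epsilon$.

When it does, choose $m_0\in\Pi$ with $|m-m_0|\le\epsilon$. We have $m_0+\mathcal C_1\subset\mathcal C_1$ and $m_0+\mathcal C_2\subset\mathcal C_2$. After rescaling by $\epsilon$, this shows that tokens $1$ and $2$ each have conditional probability bounded below by a constant. Thus $S(\sigma'\mid x)\ge c\epsilon N$.

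The two bounds give $L(W)\ge c\epsilon-\epsilon^2\|W\|\sqrt{2\ln K}$. Take $\epsilon$ to be a small constant times $1/(1+\|W\|)$. ∎

**Proof of Result 1.** We have $\|\hat W\|^2\le1+A^2/2$. Lemma 1 and (4) with $\beta=t^{1/3}$ give $L(t)\le Ct^{-1/3}$ and $\|W(t)\|\le Ct^{1/3}$. Lemma 3 then gives the lower bound. For the chain with $\gamma>1$, take $A=2\sum_{r\ge1}r^{-\gamma}$. ∎

### A.3 Counting Near-ties

A *cube of dimension $d$* is a product $Q=\prod_{i\in I}\{c_i,c_i'\}$ with $I\subset B$, $|I|=d$ and $c_i\ne c_i'$. There is one cube of dimension zero. A set $\mathcal A\subset[K]^B$ *covers* $Q$ if its projection onto $I$ contains $Q$.

**Lemma 4.** *Every $\mathcal A\subset[K]^B$ covers at least $|\mathcal A|$ cubes.*

*Proof.* Use induction on $|B|$; the empty case is immediate. Split $\mathcal A$ into slices according to its last coordinate. A cube covered by exactly $r\ge1$ slices is counted $r$ times in the sum of the inductive bounds. It yields $1+\binom r2\ge r$ distinct cubes covered by $\mathcal A$: itself, and one extension for each pair of those slices. ∎

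Let $q_I$ be the marginal on $I$ of $\mathrm{Softmax}(\beta H)$. Call $Q$ *$u$-flat* if $q_I\ge e^{-u}$ everywhere on $Q$.

**Lemma 5.** *Under the hypotheses of Result 2, a cube of dimension $2k$ is $u$-flat with probability at most*

$$
\left(\frac{5u}{\beta a k^{3/2}}\right)^{k^2/2}.
$$

*Proof.* Let $H_I$ be the sum of the pair terms of (1) with both positions in $I$. Then $q_I\propto e^{\beta H_I+g}$, where $g$ does not depend on $(x_{ij})_{i,j\in I}$. All rearrangements outside $I$ are absorbed in $g$. Condition on the remaining inputs, and let $\pi$ be the conditional probability that $Q$ is flat.

Take two independent copies $x_{ij},x'_{ij}$ of the inputs inside $I$. With probability $\pi^2$, the cube is flat for both. Since $q_I\le1$, both $\beta H_I+g$ and $\beta H'_I+g$ then vary by at most $u$ on $Q$. So $\Delta=H_I-H_I'$ varies by at most $2u/\beta$, and $g$ has cancelled.

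Parametrize $Q$ by signs, writing $v_{\sigma_i}=\frac12(v_{c_i}+v_{c_i'})+\eta_id_i$ with $d_i=\frac12(v_{c_i}-v_{c'_i})$. Note that $|d_i|^2\ge1/2$. Split $I$ into two halves, with sign vectors $\eta,\eta'\in\{\pm1\}^k$. For $i$ in the first half and $j$ in the second, put

$$
J_{ij}=a_{ij}\,d_i^\top(x_{ij}-x'_{ij})\,d_j .
$$

These are $k^2$ independent centered Gaussians of variance at least $a^2/2$. Moreover,

$$
4\eta^\top J\eta'=\Delta(\eta,\eta')-\Delta(-\eta,\eta')-\Delta(\eta,-\eta')+\Delta(-\eta,-\eta')\le4u/\beta .
$$

Maximize over $\eta$ and average over $\eta'$. Khintchine's inequality, with its sharp constant $1/\sqrt2$, and Cauchy–Schwarz give

$$
\frac u\beta\ge\mathbb E_{\eta'}\sum_i|(J\eta')_i|\ge\frac1{\sqrt2}\sum_i\Big(\sum_jJ_{ij}^2\Big)^{1/2}\ge\frac1{\sqrt{2k}}\sum_{i,j}|J_{ij}| .
$$

So $J$ lies in the $\ell^1$ ball of radius $r=\sqrt{2k}\,u/\beta$ in dimension $k^2$. This ball has volume $(2r)^{k^2}/(k^2)!\le(2er/k^2)^{k^2}$. Each $J_{ij}$ has density at most $(\pi_0a^2)^{-1/2}$, where $\pi_0=3.14\ldots$. Since $2e\sqrt{2/\pi_0}<5$, we obtain $\pi^2\le(5u/(\beta ak^{3/2}))^{k^2}$. ∎

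**Proof of Result 2.** Put $\kappa=|B|/R$ and $\lambda=\ln(eRK^2)\ge1$. By hypothesis, $\kappa\ge\max(1,(\beta a)^{-2})$. For $d\ge\kappa$, the number of cubes of dimension at most $d$ is

$$
\sum_{j\le d}\binom{|B|}{j}\binom K2^j\le e^{\lambda d}.
\tag{6}
$$

For $d\le|B|$ this follows from $\sum_{j\le d}\binom{|B|}j\le(e|B|/d)^d$. For $d>|B|$ the sum is at most $K^{2|B|}$.

Let $u_k=3\lambda k$ and $k_0=\lceil10^5\kappa\lambda^2\rceil$. For $k\ge k_0$,

$$
\frac{5u_{k+1}}{\beta ak^{3/2}}\le30\lambda\sqrt{\kappa/k}\le e^{-2}.
$$

By Lemma 5 and (6), the probability that some cube of dimension $2k$ is $u_{k+1}$-flat is at most $e^{2\lambda k-k^2}\le e^{-k}$.

Suppose there is no such cube. Every cube covered by $\mathcal A_k=\{\sigma_B:q_B(\sigma_B)\ge e^{-u_{k+1}}\}$ is $u_{k+1}$-flat. So $\mathcal A_k$ covers no cube of dimension $2k$, and hence none of larger dimension. Lemma 4 and (6) give $|\mathcal A_k|\le e^{2\lambda k}$. Consequently,

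$$
q_B\{u_k<-\ln q_B\le u_{k+1}\}\le e^{2\lambda k}e^{-u_k}\le e^{-k}.
$$

Including the exceptional event, the expectation of the left side is at most $2e^{-k}$. Entropy is the mean of $-\ln q_B$ under $q_B$, so

$$
\mathbb E\,S(q_B)\le u_{k_0}+\sum_{k\ge k_0}2e^{-k}u_{k+1}\le C_0\,\kappa\lambda^3 .\qquad∎
$$

**Proof of Result 3.** Let $R=\lfloor t^\alpha\rfloor$, so that $1\le R\le N$.

If $1/2<\gamma<1$, then $Z\le C$. Partition the positions into intervals with lengths in $[R,2R)$. Within each interval, $a_{ij}\ge a:=cR^{-\gamma}$. Take $\beta=1/a$.

If $\gamma<1/2$, then $Z\le CN^{1-2\gamma}$, so every pair has $a_{ij}\ge a:=cN^{-1/2}$. Use one block and take $\beta=\sqrt R/c$.

In both cases, Result 2 and subadditivity give $s(\beta)\le C\ln^3(eRK^2)/R$. Also $\beta^2\le CR^{1/\alpha-1}$, so $\beta^2/t\le C/R$. Now apply (2).

At $\gamma=1/2$, use one block with $a=(NZ)^{-1/2}$ and $\beta^2=RZ$, and apply (2) at time $Zt$.

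Finally, (3) follows from the first partition with $R=\lfloor(c\beta)^{1/\gamma}\rfloor$, where $c\le1$. If this $R$ is zero, then $\beta$ is bounded and $s\le\ln K$ suffices. ∎

### A.4 The SK Teacher

**Alignment.** Write the tokens as signs, and index the inputs by sets $e$ of size one or two. Let $\sigma_e=\prod_{i\in e}\sigma_i$. The loss is invariant under three families of orthogonal maps:

- $W_{\sigma,e}\mapsto\eta_eW_{\eta\sigma,e}$, for $\eta\in\{\pm1\}^N$;
- negation of the columns of the unused inputs $x_i$;
- permutations of the positions.

The flow from zero stays in their common fixed space. The first family forces $W_{\sigma,e}=b_e\sigma_e$, the second forces $b_i=0$, and the third makes all $b_{ij}$ equal. Thus $W(t)=\beta_N(t)\hat W$. For $N\ge2$ we have $1/4\le\|\hat W\|^2\le1/2$.

**Cited facts.** The limit $\phi(\beta)=\lim_N\frac1N\mathbb E\ln\sum_\sigma e^{\beta H(\sigma)}$ exists and is differentiable, with [18]

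$$
\phi(\beta)=\Phi(0,0)-\frac{\beta^2}2\int_0^1r\mu(r)\,dr,\qquad \phi'(\beta)=\beta\int_0^1r\mu(r)\,dr .
$$

Here $\mu$ is the distribution function of the Parisi measure, and

$$
\Phi_r+\tfrac{\beta^2}2(\Phi_{yy}+\mu\Phi_y^2)=0,\qquad\Phi(1,y)=\ln2\cosh y .
$$

Let $dX_r=\beta^2\mu(r)\Phi_y(r,X_r)\,dr+\beta\,d\mathsf B_r$ with $X_0=0$ and $\mathsf B$ a Brownian motion. Put $M_r=\Phi_y(r,X_r)$ and $V_r=\Phi_{yy}(r,X_r)$. For $\beta>1$ the following hold.

1. The Parisi measure has support $[0,r_*]$. On this interval, $\mathbb EM_r^2=r$ and $\beta^2\mathbb EV_r^2=1$ [12, Theorem 1.1 and Lemmas 2.5–2.6].
2. We have $\beta^{-2}<1-r_*<2\beta^{-2}$ [13, Theorem 1.2].
3. The density of $X_{r_*}$ is $f(y)\cosh y$, with $f$ even and nonincreasing on $[0,\infty)$ [13, Lemma 2.2].

**Entropy.** Let $s_\infty=\phi-\beta\phi'$, $I=\int_0^{r_*}r\mu(r)\,dr$ and $\delta=1-r_*$. Since $\mu=1$ on $[r_*,1]$, we have $\Phi(r_*,y)=\ln2\cosh y+\beta^2\delta/2$. In particular, $\mathbb E\operatorname{sech}^2X_{r_*}=\delta$.

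By Itô's formula, $\Phi(r,X_r)$ has drift $\beta^2\mu M^2/2$, the process $V$ has drift $-\beta^2\mu V^2$, and $dM=\beta V\,d\mathsf B$. Fact 1 then gives

$$
\Phi(0,0)=\mathbb E\ln2\cosh X_{r_*}+\tfrac{\beta^2}2(\delta-I),\qquad \mathbb EV_r=\delta+\int_r^{r_*}\mu ,
$$

$$
\mathbb E[X_{r_*}\tanh X_{r_*}]=\beta^2\int_0^{r_*}\big(r\mu(r)+\mathbb EV_r\big)\,dr=\beta^2(2I+r_*\delta).
$$

Let $h(y)=\ln2\cosh y-y\tanh y$, the entropy of a sign in the field $y$. Substituting these identities and $\int_0^1r\mu=I+(1-r_*^2)/2$ into $s_\infty$ recovers a formula known in physics [19]:

$$
s_\infty=\mathbb E\,h(X_{r_*})-\tfrac14\beta^2\delta^2 .
$$

The binary entropy bound $h\ge(\ln2)\operatorname{sech}^2$ and Fact 2 give

$$
s_\infty\ge\delta\big(\ln2-\tfrac14\beta^2\delta\big)\ge\big(\ln2-\tfrac12\big)\beta^{-2}.
$$

For the upper bound, $h\cosh$ is bounded and integrable. Hence $\int_{-b}^bh\cosh\le C\int_{-b}^b\operatorname{sech}$ for all $b>0$. By Fact 3, $f$ is a mixture of indicators of such intervals. Therefore

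$$
s_\infty\le\mathbb E\,h(X_{r_*})\le C\,\mathbb E\operatorname{sech}^2X_{r_*}=C\delta\le2C\beta^{-2}.
$$

**Proof of Result 4.** Since $0\le\ell\le\ln2$ for $\beta\ge0$, the quantity $\frac1N\mathbb E\max H$ converges to $e_0=\lim_{\beta\to\infty}\phi(\beta)/\beta$. Using $(\phi/\beta)'=-s_\infty/\beta^2$, we obtain

$$
\lim_{N\to\infty}\ell(\beta)=\phi(\beta)-\beta e_0=\beta\int_\beta^\infty\frac{s_\infty(b)}{b^2}\,db\in[c\beta^{-2},C\beta^{-2}]\qquad(\beta>1).
$$

Apply (4) with $\beta=t^{1/4}$. For all large $N$, it gives $L(t)\le Ct^{-1/2}$ and $\beta_N(t)\le C_1t^{1/4}$, for a constant $C_1\ge1$. The function $\ell$ is nonincreasing, so

$$
L(t)=\ell(\beta_N(t))\ge\ell(C_1t^{1/4}).
$$

As $N\to\infty$, the right side converges to a limit that is at least $c\,t^{-1/2}$. ∎
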